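# A Short Proof of the Price of Envy-Freeness in Policy Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher adjusts the rewards of $n$ agents so that all of them adopt a target policy, and pays the sum of the Euclidean norms of the adjustments. Gan, Majumdar, Radanovic and Singla determined the worst-case factor by which envy-freeness increases this cost, for MDPs with at most $m$ state-action pairs, effective horizon at most $\lambda$, and possibly terminal states. When penalties are allowed, the factor is $\Theta(\lambda\sqrt m)$ for weak envy-freeness and $\Theta(\lambda n\sqrt m)$ for envy-freeness and strong envy-freeness. When adjustments are non-negative and the agents share a discount factor, these become $\Theta(\lambda n\sqrt m)$ and $\Theta(\lambda^2 n\sqrt m)$. We give a short, self-contained proof of all these bounds, with explicit constants for $n\ge2$, $m\ge10$ and $\lambda\ge2$. The lower bounds come from one MDP with only two nonzero rewards, and the upper bounds from two elementary adjustments.

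## 1 Introduction

A teacher who wants several agents to follow the same policy can offer each of them a personal program of bonuses and penalties. The cheapest programs may leave one agent preferring another's. Gan et al. [4] formalized this concern through three increasingly strict requirements: weak envy-freeness (WEF), envy-freeness (EF) and strong envy-freeness (SEF). Their main result, Theorems 6.1 and 6.2 of [4], gives the *price of fairness* (PoF) of each.

| | PoWEF | PoEF and PoSEF |
|---|---|---|
| Penalties allowed, arbitrary discount factors | $\Theta(\lambda\sqrt m)$ | $\Theta(\lambda n\sqrt m)$ |
| Non-negative adjustments, common discount factor | $\Theta(\lambda n\sqrt m)$ | $\Theta(\lambda^2 n\sqrt m)$ |

Their lower bounds use three families of instances, symmetry reductions and nine cases. Their upper bounds use several separate comparisons of Q-values. We reprove the whole table from three observations.

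- **EF forces each adjustment to work for every agent.** With a common discount factor and an initial distribution of full support, the target policy must be optimal for every agent under every agent's adjustment. An EF lower bound is therefore a statement about one adjustment and two agents.
- **One MDP suffices.** Two inequalities about it (Lemma 5.1) give all four lower bounds. Only the initial distribution changes, and the only case distinction is on the sign of one number.
- **Incentives and payments can be set separately.** A penalty off the target policy strengthens incentives without changing the value of that policy. A suitable subsidy on *all* actions raises the value without changing incentives. These two operations give all four upper bounds.

### 1.1 Related Work

Policy teaching through rewards goes back to Zhang and Parkes [9], and Dufton and Larson [3] studied it for several agents facing a shared modification. Ma et al. [6] bounded the cost of teaching from below by the initial suboptimality of the target policy, and inequality (4) below is a version of their estimate. Rakhsha et al. [8] obtained upper bounds by changing only off-target rewards. The price of fairness originates in resource allocation [1, 2].

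The closest work is [4], which contains the only earlier proof we know of. The model and the theorems are theirs. So are several ingredients: the uniform off-target penalty, equalizing bonuses to obtain WEF, replicating states to gain $\sqrt m$, and a two-state feedback between two agents to gain a second factor $\lambda$. Our first observation is the general form of the deviation arguments they apply to particular instances.

Our subsidy is potential-based shaping [7] with a constant potential. A terminal-state correction of this form appears in [4] on target actions only, and applying it to all actions is what removes the Q-value comparisons. We also use the performance difference identity [5]. Everything we need is proved below.

## 2 Preliminaries

Agents $1,\dots,n$ act independently in copies of a finite MDP with non-terminal states $S$, actions $A$, transition probabilities $P$, and an initial distribution $\mathbf z$ on $S$. After action $a$ in state $s$, the process continues with probability
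$$p(s,a)=\sum_{s'\in S}P(s,a,s')\le1 .$$
Otherwise it enters a terminal state, whose value is $0$ and cannot be adjusted. (Initial mass on terminal states would only rescale all expected returns by a common factor.)

Agent $i$ has a reward function $R_i:S\times A\to\mathbb R$ and a discount factor $\gamma_i\in[0,1)$. Throughout, $m$ is an upper bound on the number of state-action pairs, and $\lambda$ is an upper bound on every $1/(1-\gamma_i)$.

The teacher has a target policy $\pi^*:S\to A$. A pair $(s,a)$ is *off-target* if $a\ne\pi^*(s)$. An *adjustment* is a function $d:S\times A\to\mathbb R$ added to an agent's rewards. Under $d$, agent $i$'s return from a policy $\pi$ is
$$\rho_i^\pi(d)=\mathbb E\Big[\sum_{t\ge0}\gamma_i^t\,(R_i+d)(s_t,a_t)\ \Big|\ s_0\sim\mathbf z,\ \pi\Big],$$
where the sum stops at termination. The value functions of $\pi^*$ are the unique solution of the Bellman equations
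$$Q_i(s,a\mid d)=(R_i+d)(s,a)+\gamma_i\sum_{s'\in S}P(s,a,s')\,V_i(s'\mid d),\qquad V_i(s\mid d)=Q_i(s,\pi^*(s)\mid d).$$

The *gap* of a pair is $g_i(s,a\mid d)=V_i(s\mid d)-Q_i(s,a\mid d)$. It vanishes on target pairs. Fix a robustness guarantee $\epsilon>0$. We call $d$ *feasible for agent $i$* if all off-target gaps are at least $\epsilon$, and *weakly feasible for agent $i$* if they are all at least $0$. The following fact is standard.

**Lemma 2.1.** *If $d$ is weakly feasible for agent $i$, then $\pi^*$ maximizes $\rho_i^\pi(d)$. The converse holds when $\mathbf z$ has full support.*

*Proof.* Given $(s_t,a_t)$, the gap $g_i(s_t,a_t\mid d)$ is the conditional expectation of $V_i(s_t\mid d)-\gamma_iV_i(s_{t+1}\mid d)-(R_i+d)(s_t,a_t)$. Telescoping gives
$$\rho_i^{\pi^*}(d)-\rho_i^\pi(d)=\mathbb E\Big[\sum_{t\ge0}\gamma_i^t\,g_i(s_t,a_t\mid d)\ \Big|\ s_0\sim\mathbf z,\ \pi\Big],$$
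which proves the first claim. If $g_i(s,a\mid d)<0$ and $\mathbf z(s)>0$, the right side is negative for the policy that plays $a$ at $s$ and follows $\pi^*$ elsewhere. ∎

## 3 Teaching and Envy-Freeness

A *scheme* $\delta=(\delta_1,\dots,\delta_n)$ assigns an adjustment to each agent. It is *feasible* if each $\delta_i$ is feasible for agent $i$. Its cost is $\operatorname{cost}(\delta)=\sum_i\|\delta_i\|$, where $\|\cdot\|$ is the Euclidean norm.

**Definition 3.1** ([4]). A scheme $\delta$ is

- *WEF* if $\rho_i^{\pi^*}(\delta_i)\ge\rho_i^{\pi^*}(\delta_j)$ for all $i,j$;
- *EF* if $\rho_i^{\pi^*}(\delta_i)\ge\rho_i^{\pi}(\delta_j)$ for all $i,j$ and all policies $\pi$;
- *SEF* if $\delta_1=\dots=\delta_n$.

EF implies WEF. For feasible schemes, SEF implies EF by Lemma 2.1.

When the agents share a discount factor, the *bonus*
$$b(d)=\rho_i^{\pi^*}(d)-\rho_i^{\pi^*}(0)$$
is the expected discounted sum of $d$ along $\pi^*$, so it does not depend on $i$.

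**Lemma 3.2.** *Suppose the agents share a discount factor.*

1. *A scheme $\delta$ is WEF if and only if $b(\delta_1)=\dots=b(\delta_n)$.*
2. *If $\delta$ is EF and $\mathbf z$ has full support, then every $\delta_j$ is weakly feasible for every agent.*

*Proof.* WEF says that $b(\delta_i)\ge b(\delta_j)$ for all $i,j$, which gives part 1. If $\delta$ is EF, then it is WEF, so $\rho_i^{\pi^*}(\delta_j)=\rho_i^{\pi^*}(\delta_i)\ge\rho_i^\pi(\delta_j)$ for all $\pi$. Now apply Lemma 2.1. ∎

## 4 Existence of Fair Solutions

Let $\varphi$ be the indicator function of the off-target pairs. When the agents share a discount factor $\gamma$, also define
$$u(s,a)=1-\gamma\,p(s,a),\qquad \psi=\lambda u-\varphi .$$
Since $1/\lambda\le1-\gamma\le u\le1$, we have $0\le\psi\le\lambda$.

**Lemma 4.1.** *For every agent, every adjustment $d$ and every $t\in\mathbb R$:*

1. *Subtracting $t\varphi$ from $d$ leaves the V-values unchanged and raises every off-target gap by $t$.*
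2. *With a common discount factor, adding $tu$ to $d$ leaves the gaps unchanged and raises $b(d)$ by $t$. Hence adding $t\psi$ raises every off-target gap by $t$.*

*Proof.* Part 1 holds because $\pi^*$ never uses an off-target pair. For part 2, raise all V-values on $S$ by $t$ and add $tu$ to $d$. The right side of the Bellman equation for $Q_i$ then rises by $t(1-\gamma p)+\gamma pt=t$. So $V_i+t$ and $Q_i+t$ solve the new equations. ∎

Giving every agent $-t\varphi$, or every agent $t\psi$, for large $t$ recovers Theorems 4.1 and 4.3 of [4].

**Corollary 4.2.** *A feasible SEF scheme always exists. If the agents share a discount factor, it can be chosen non-negative.*

## 5 Price of Fairness

For $X\in\{\mathrm{WEF},\mathrm{EF},\mathrm{SEF}\}$, define
$$\mathrm{Po}X(n,m,\lambda)=\sup_{\text{instances}}\ \frac{\min\{\operatorname{cost}(\delta):\delta\text{ is feasible and }X\}}{\min\{\operatorname{cost}(\delta):\delta\text{ is feasible}\}} .$$
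The supremum is over instances with $n$ agents that respect the bounds $m$ and $\lambda$. We write $\mathrm{Po}X^+$ when the instances have a common discount factor and both minima range over non-negative schemes.

The minima exist, since the constraint sets are closed and, by Corollary 4.2, nonempty. If the denominator is zero, the zero scheme is feasible and SEF, and we take the ratio to be $1$. Since SEF implies EF for feasible schemes,
$$\mathrm{PoEF}\le\mathrm{PoSEF}\qquad\text{and}\qquad\mathrm{PoEF}^+\le\mathrm{PoSEF}^+. \tag{1}$$

From now on, $n\ge2$, $m\ge10$ and $\lambda\ge2$.

### 5.1 One Instance for All Lower Bounds

Scaling the rewards, the adjustments and $\epsilon$ by the same positive number preserves feasibility, fairness and cost ratios. We may therefore assume that $\epsilon=1/(n\lambda\sqrt m)$.

All agents have discount factor $\gamma=1-1/\lambda$. Let $L=\lfloor(m-6)/4\rfloor$. The MDP has two *hubs* $h_1,h_2$, $2L$ *leaves*, one terminal state and two actions. This makes $4L+6\le m$ pairs, even if the terminal state is counted. Transitions are deterministic:

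| State | Target action | Off-target action |
|---|---|---|
| $h_1$ | stay at $h_1$ | move to $h_2$ |
| $h_2$ | stay at $h_2$ | move to $h_1$ |
| each of $L$ *inward* leaves | move to $h_1$ | terminate |
| each of $L$ *outward* leaves | terminate | move to $h_1$ |

Agent 1 receives $-1$ for staying at $h_1$, and agent 2 receives $-1$ for staying at $h_2$. All other rewards, of all agents, are $0$. We will choose $\mathbf z$ as needed; feasibility does not depend on it.

Without fairness, teaching is cheap. The adjustment $-R_i$ makes all of agent $i$'s gaps zero. By Lemma 4.1, the non-negative scheme $\delta_i=-R_i+\epsilon\psi$ is therefore feasible, and
$$\operatorname{cost}(\delta)\le2+n\epsilon\lambda\sqrt m=3. \tag{2}$$

For an adjustment $d$, write $x_k(d)=d(h_k,\text{stay})$. Then
$$V_i(h_k\mid d)=\lambda\big(x_k(d)-\mathbf 1[i=k]\big).$$
Put $\kappa=(\lambda-1)\sqrt{L/2}$. Since $\lambda-1\ge\lambda/2$ and $m\le4L+9\le13L$, we have $\kappa\ge\lambda\sqrt m/11$.

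**Lemma 5.1.** *In this instance, let $d$ be weakly feasible for agent $i$.*

1. *$\|d\|\ge\kappa\,\big|x_1(d)-\mathbf 1[i=1]\big|$.*
2. *If $d\ge0$ and $i\in\{1,2\}$, then $x_i(d)\ge1+\gamma\,x_{3-i}(d)$.*

*Proof.* Let $v=V_i(h_1\mid d)$. At a leaf $\ell$, the two Q-values are $d(\ell,\text{move})+\gamma v$ and $d(\ell,\text{terminate})$. Weak feasibility forces these two entries of $d$ to differ by at least $\gamma|v|$, at every outward leaf if $v\ge0$ and at every inward leaf if $v<0$. Each of these $L$ leaves contributes at least $\gamma^2v^2/2$ to $\|d\|^2$. So $\|d\|\ge\gamma|v|\sqrt{L/2}$, which is part 1 because $\gamma\lambda=\lambda-1$.

For part 2, weak feasibility at $h_i$ reads
$$\lambda\big(x_i(d)-1\big)\ge d(h_i,\text{move})+\gamma\lambda\,x_{3-i}(d).$$
Drop the non-negative term $d(h_i,\text{move})$ and divide by $\lambda$. ∎

### 5.2 PoF Bounds

We begin with unrestricted adjustments, treating lower bounds first.

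**Lemma 5.2.** *$\mathrm{PoWEF}\ge\kappa/3$ and $\mathrm{PoEF}\ge n\kappa/6$.*

*Proof.* By (2), it suffices to show that feasible WEF and EF schemes cost at least $\kappa$ and $n\kappa/2$, respectively.

*WEF.* Let $\mathbf z$ be concentrated on $h_1$, so that $b(d)=\lambda x_1(d)$. In a feasible WEF scheme, all the numbers $x_1(\delta_j)$ equal some $x$, by Lemma 3.2(1). Summing Lemma 5.1(1) over the agents gives
$$\operatorname{cost}(\delta)\ge\kappa|x-1|+(n-1)\kappa|x|\ge\kappa. \tag{3}$$

*EF.* Let $\mathbf z$ be uniform on $S$. In an EF scheme, each $\delta_j$ is weakly feasible for both agent 1 and agent 2, by Lemma 3.2(2). Lemma 5.1(1) then gives, for every $j$,
$$\|\delta_j\|\ge\kappa\max\{|x_1(\delta_j)-1|,\ |x_1(\delta_j)|\}\ge\kappa/2 .\qquad∎$$

**Lemma 5.3.** *$\mathrm{PoWEF}\le2\lambda\sqrt m$ and $\mathrm{PoSEF}\le2\lambda n\sqrt m$.*

*Proof.* In an arbitrary instance, let $\hat\delta$ be any feasible scheme. Put $c_i=\|\hat\delta_i\|$ and $c=\sum_ic_i$. Every entry of $\hat\delta_i$ is at most $c_i$ in absolute value, so $\hat\delta_i$ changes each V-value and Q-value of agent $i$ by at most $\lambda c_i$. Hence
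$$g_i(s,a\mid0)\ge\epsilon-2\lambda c_i\qquad\text{for all off-target }(s,a). \tag{4}$$
By Lemma 4.1(1), $-t\varphi$ is feasible for agent $i$ whenever $t\ge2\lambda c_i$.

*WEF.* The scheme $\delta_i=-2\lambda c_i\varphi$ is feasible and costs at most $2\lambda\sqrt m\,c$. It is WEF because it changes no reward collected by $\pi^*$.

*SEF.* The scheme $\delta_i=-2\lambda c\,\varphi$ is feasible and SEF, and costs at most $2\lambda n\sqrt m\,c$. ∎

Lemmas 5.2 and 5.3, together with (1) and $\kappa\ge\lambda\sqrt m/11$, give the first main theorem.

**Theorem 5.4** (Theorem 6.1 of [4]). *For every $\epsilon>0$, $n\ge2$, $m\ge10$ and $\lambda\ge2$,*
$$\frac{\lambda\sqrt m}{33}\le\mathrm{PoWEF}\le2\lambda\sqrt m,\qquad \frac{\lambda n\sqrt m}{66}\le\mathrm{PoEF}\le\mathrm{PoSEF}\le2\lambda n\sqrt m .$$

### 5.3 PoF Bounds with Non-negativity

Now the agents share a discount factor and all schemes are non-negative. The scheme in (2) is still available.

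**Lemma 5.5.** *$\mathrm{PoWEF}^+\ge(n-1)\kappa/3$ and $\mathrm{PoEF}^+\ge\lambda n\kappa/3$.*

*Proof.* Use the same initial distributions as in Lemma 5.2.

*WEF.* Lemma 5.1(2) gives $x=x_1(\delta_1)\ge1$. So the first inequality in (3) yields $\operatorname{cost}(\delta)\ge(n-1)\kappa$.

*EF.* Each $\delta_j$ is weakly feasible for agents 1 and 2, so Lemma 5.1(2) applies to both:
$$x_1(\delta_j)\ge1+\gamma\,x_2(\delta_j)\ge1+\gamma+\gamma^2x_1(\delta_j).$$
Thus $x_1(\delta_j)\ge(1+\gamma)/(1-\gamma^2)=\lambda$. Lemma 5.1(1) with $i=2$ gives $\|\delta_j\|\ge\lambda\kappa$ for every $j$.

Both claims now follow from (2). ∎

**Lemma 5.6.** *$\mathrm{PoWEF}^+\le2\lambda n\sqrt m$ and $\mathrm{PoSEF}^+\le2\lambda^2n\sqrt m$.*

*Proof.* In an arbitrary instance with a common discount factor, let $\hat\delta$ be a feasible non-negative scheme of cost $c$.

*WEF.* We have $0\le b(\hat\delta_i)\le\lambda c$, so the scheme
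$$\delta_i=\hat\delta_i+\big(\lambda c-b(\hat\delta_i)\big)\,u$$
is non-negative. By Lemma 4.1(2), it is feasible and all its bonuses equal $\lambda c$. It is therefore WEF by Lemma 3.2(1). Its cost is at most $c+\lambda n\sqrt m\,c\le2\lambda n\sqrt m\,c$.

*SEF.* The scheme $\delta_i=2\lambda c\,\psi$ is SEF, and it is feasible by (4) and Lemma 4.1(2). Its entries lie in $[0,2\lambda^2c]$, so it is non-negative and costs at most $2\lambda^2n\sqrt m\,c$. ∎

Lemmas 5.5 and 5.6, together with (1) and $n-1\ge n/2$, give the second main theorem.

**Theorem 5.7** (Theorem 6.2 of [4]). *For non-negative schemes and agents with a common discount factor, and for every $\epsilon>0$, $n\ge2$, $m\ge10$ and $\lambda\ge2$,*
$$\frac{\lambda n\sqrt m}{66}\le\mathrm{PoWEF}^+\le2\lambda n\sqrt m,\qquad \frac{\lambda^2n\sqrt m}{33}\le\mathrm{PoEF}^+\le\mathrm{PoSEF}^+\le2\lambda^2n\sqrt m .$$

## 6 Conclusion

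All six prices of fairness follow from one MDP and the two adjustments $\varphi$ and $u$. We close with two remarks on the model, neither of which is needed above.

**The initial distribution may be required to have full support.** Only the WEF lower bounds used a point mass $\mathbf z$. Take full-support distributions $\mathbf z_k\to\mathbf z$, and suppose that infinitely many of them admit a feasible WEF scheme of cost at most $K$. A subsequence of these schemes converges. By continuity, the limit is feasible, is WEF for $\mathbf z$, and costs at most $K$. It is also non-negative if the schemes are. So $K$ is at least the cost lower bound proved for $\mathbf z$. Since (2) holds for every initial distribution, both theorems remain true with the same constants.

**The factor $\lambda^2$ requires terminal states.** If the process never terminates and the agents share a discount factor, then $u$ is a positive constant. Given a feasible scheme of cost $c$, the scheme $\delta_i=2\lambda c(1-\varphi)$ is then feasible by (4) and Lemma 4.1. It is also non-negative and SEF. On such instances, the price of SEF with non-negative adjustments is at most $2\lambda n\sqrt m$.
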